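\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\rot}{\operatorname{curl}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
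\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\Reg}{\mathcal{R}(\bm{\sigma})}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}

\title{Optimal Control of an Eddy Current Problem\\ with a Dipole Source and Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a time-harmonic eddy current system through the intensity of a point dipole placed in the conductor. Caselli obtained well-posedness and first order conditions when conductivity and permeability are scalar constants around the dipole. Here the coefficients are only bounded, measurable, real symmetric and uniformly positive definite, and the source is prescribed through the leading singularity of the state. At a Lebesgue point of the conductivity we give a necessary and sufficient condition, involving the conductivity alone, for the state to exist for all intensities, and we show that it holds almost everywhere. Wherever it holds, the state is unique, it is the limit of the fields of shrinking sources, and optimality is characterized by the value of a single adjoint state at the dipole. Dini mean oscillation of the conductivity at the point is sufficient, no concave non-Dini modulus of continuity is, and the exceptional positions can have Hausdorff dimension three even for a continuous conductivity. We also derive optimality conditions for dipoles of free number and position and, under a uniform Dini condition, the existence of an optimal measure.
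\end{abstract}

\section{Introduction}

Optimal control of eddy currents by distributed current densities has a well developed theory; see for instance Tr\"oltzsch and Valli \cite{TV}. Very small actuators lead instead to controls that are measures, as in Clason and Kunisch \cite{CK} for elliptic equations and Pieper \textit{et al.} \cite{PTTW} for the Helmholtz equation. In electromagnetism the basic example is the dipole $\p\delta_{\x_0}$ with intensity $\p\in\R^3$. Its electric field grows like $|\x-\x_0|^{-3}$ and is not even integrable.

The usual remedy is to subtract an explicit fundamental solution, as done by Wolters \textit{et al.} \cite{Wol} in electrostatics and by Alonso Rodr\'iguez, Cama\~no and Valli \cite{ACV} for eddy currents. On this basis Caselli \cite{Cas} analyzed the problem of tracking given fields by a choice of $\p$. He assumes that permeability and conductivity satisfy
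\begin{equation}\label{hom}
\bmu=\mu_0\Id,\qquad \bs=\sigma_0\Id\qquad\text{in a ball centered at }\x_0,
\end{equation}
with constants $\mu_0,\sigma_0>0$. He proves that the state equation is well posed \cite[Theorem 1]{Cas}, and he derives optimality conditions involving the fundamental solution and two adjoint states \cite[Theorem 2]{Cas}.

A second approach is duality, used by Valli \cite{Val} in electrostatics. It needs point values of the adjoint field, and hence regularity. Alberti \cite[Theorem 2]{Alb} showed that a time-harmonic electric field is H\"older continuous if the electric coefficient is, for any real measurable elliptic permeability; see also \cite{YT}. Duality can therefore be applied when $\bs$ is H\"older continuous near $\x_0$. For the scalar equation $\di(\bs\nabla u)=0$, Dong and Kim \cite{DK} proved continuity of gradients under Dini mean oscillation, and Maz'ya and McOwen \cite{MM} studied differentiability at a point under a square-Dini condition. For elliptic systems with measurable coefficients, Conlon, Giunti and Otto \cite{CGO} constructed the Green function and its mixed derivatives for almost every pole, with bounds integrated over the pole. For a control problem with a given pole one needs to know more: which poles are admissible, what the singularity is, and in which class the state is unique.

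In this paper we remove \eqref{hom}, and no continuity assumption takes its place. For bounded, measurable, real symmetric and uniformly positive definite coefficients we single out a set $\Reg$ of \textit{regular positions}. It depends on $\bs$ alone and has full measure in the conductor (Theorem \ref{thm:reg}). Among the Lebesgue points of $\bs$, these are exactly the positions at which a state with the dipole singularity exists for every $\p$. The state is then unique, and it is the limit of the fields generated by shrinking sources (Theorem \ref{thm:state}). At every regular position outside the closure of the observation region, $\p^*$ is optimal if and only if
\[
\big(\nu\p^*-\omega\im\T^*(\x_0)\big)\cdot(\p-\p^*)\ge0\qquad\text{for all admissible }\p,
\]
where $\nu$ is the control cost, $\omega$ the frequency and $\T^*$ the only adjoint state (Theorem \ref{thm:opt}). The set $\Reg$ contains every point at which $\bs$ has Dini mean oscillation. Neither this condition nor the words ``full measure'' can be much improved: solvability can fail under any concave non-Dini modulus of continuity, and it can fail on a set of dimension three for a continuous $\bs$ (Proposition \ref{prop:sharp}). Finally, Theorem \ref{thm:free} gives optimality conditions when the number and the positions of the dipoles are free, a case set aside in \cite{Cas}, and it provides an optimal measure under a uniform Dini condition. We do not treat dipoles at non-Lebesgue points of $\bs$, such as points of a jump interface. Jumps of $\bmu$ at the dipole are allowed.

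The proofs do not use a fundamental solution of the eddy current operator. We show that, near a Lebesgue point of $\bs$, every source-free field agrees with one of a three-parameter family of electrostatic fields, up to an error of H\"older order and whatever $\bmu$ is. A reciprocity identity then transfers this information to singular fields. Several ideas are borrowed. Measuring the error against harmonic coordinates rather than affine functions comes from homogenization, see Avellaneda and Lin \cite{AL} and Gloria, Neukamm and Otto \cite{GNO}. The use of De Giorgi's theorem for the magnetic field is as in \cite{Alb}. The scalar Dini criterion is in the spirit of \cite{DK,MM}, and the counterexamples combine radial coefficients of Gilbarg--Serrin type \cite{GS} with the neutral coated spheres of Hashin and Shtrikman \cite{HS}.

Section 2 fixes the setting and recalls the known results that we use. Section 3 deals with the state equation and the set of regular positions, and Section 4 with the control problem.

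\section{Preliminaries}

\noindent\textbf{Geometrical assumptions.} We keep the geometry of \cite{Cas}. Thus $\Omega\subset\R^3$ and the conductor $\Omega_C$ are bounded, simply connected Lipschitz domains with $\overline{\Omega_C}\subset\Omega$. The insulator $\Omega_I=\Omega\setminus\overline{\Omega_C}$ and the interface $\partial\Omega_C$ are connected. We write $\n$ for the outer normal on $\Gamma=\partial\Omega$.

\medskip
\noindent\textbf{Notation.} Fix $\omega>0$ and $\lambda\in(0,1)$. A matrix field is called \textit{elliptic} if it is measurable, real and symmetric, with eigenvalues in $[\lambda,\lambda^{-1}]$. Our only standing assumption on the coefficients is that $\bmu$, $\bs$ and $\beps$ are elliptic in $\Omega$, $\Omega_C$ and $\Omega_I$ respectively; we set $\bs=0$ in $\Omega_I$. For an elliptic $S$, an $H^1$ function $u$ is \textit{$S$-harmonic} if $\di(S\nabla u)=0$.

Functions are complex valued, the dot product is bilinear, and $\h_{\bv}:=\bmu^{-1}\rot\bv$. Given $\x_0\in\Omega_C$, we put
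\[
B_r=B_r(\x_0),\qquad A_r=B_r\setminus\overline{B_{r/2}},\qquad \Omega^r=\Omega\setminus\overline{B_r},
\]
and we use the averages
\[
(f)_r=\frac1{|B_r|}\int_{B_r}f,\qquad \|f\|_r^2=\frac1{|B_r|}\int_{B_r}|f|^2,\qquad [f]_r^2=\frac1{|A_r|}\int_{A_r}|f|^2 .
\]
We call $\x_0$ a \textit{Lebesgue point} of $f$, with value $f(\x_0)$, if $\|f-f(\x_0)\|_r\to0$ as $r\to0$. Point values are always meant in this sense. The oscillation of $\bs$ is measured by
\[
\kappa(r)=\|\bs-(\bs)_r\|_r,\qquad \kappa_1(r)=\kappa_1(\x_0,r)=\big(|\bs-(\bs)_r|\big)_r .
\]
Since $\bs$ is bounded, $\kappa^2\le C\kappa_1$.

\medskip
\noindent\textbf{Known results.} Let
\begin{gather*}
\V=\{\bv\in\bm H(\rot;\Omega):\di(\beps\bv)=0\text{ in }\Omega_I,\ \beps\bv\cdot\n=0\text{ on }\Gamma\},\\
a[\bu,\bv]=\int_\Omega\bmu^{-1}\rot\bu\cdot\rot\bv+i\omega\int_{\Omega_C}\bs\bu\cdot\bv .
\end{gather*}
The bilinear form $a$ is symmetric, and $|a[\bv,\overline\bv]|\ge c\|\bv\|_{\bm H(\rot;\Omega)}^2$ on $\V$ by \cite[Corollary 1]{Cas}, which rests on \cite[Lemma 2.1]{AV}. Hence each bounded linear functional $\ell$ on $\V$ determines a unique $\T_\ell\in\V$ with
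\begin{equation}\label{Tl}
a[\T_\ell,\bv]=\ell(\bv)\quad\forall\bv\in\V,\qquad \|\T_\ell\|_{\bm H(\rot;\Omega)}\le C\|\ell\| .
\end{equation}
The field $\e[\bj]$ generated by a current $\bj\in\bm L^2(\Omega_C)$ is the solution for $\ell(\bv)=-i\omega\int_{\Omega_C}\bj\cdot\bv$.

There are $q_0>2$, $\alpha\in(0,1)$ and $C$, depending only on $\lambda$, such that every $S$-harmonic $u$ in $B_r$ satisfies
\begin{equation}\label{MDG}
\big(|\nabla u|^{q_0}\big)_{r/2}^{1/q_0}\le C\|\nabla u\|_r,\qquad
\|\nabla u\|_{tr}\le Ct^{\alpha-1}\|\nabla u\|_r\quad(0<t\le1).
\end{equation}
The first bound is due to Meyers \cite{Mey}. The second is the De Giorgi--Nash theorem \cite[Chapter 8]{GT} combined with the Caccioppoli and Poincar\'e inequalities.

We shall also use the div--curl lemma \cite{Mur}: if $\ff_k\rightharpoonup\ff$ and $\bg_k\rightharpoonup\bg$ in $L^2_{loc}$, with $\di\ff_k$ and $\rot\bg_k$ bounded in $L^2_{loc}$, then $\ff_k\cdot\bg_k\to\ff\cdot\bg$ in distributions. The last tool is a form of Friedrichs' inequality.

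\begin{lem}\label{lem:grad}
Let $D$ be $B_r$ or $A_r$, and let $\ff\in\bm H(\rot;D)$. There is $\phi\in H^1(D)$ with
\[
\|\ff-\nabla\phi\|_{L^2(D)}\le C(\lambda)\,r\,\|\rot\ff\|_{L^2(D)} .
\]
If $\di(S\ff)=0$ for an elliptic $S$, then $\phi$ can be taken $S$-harmonic. If in addition $D=B_r$ and $\ff\in\bm H_0(\rot;B_r)$, one can take $\phi=0$.
\end{lem}
\begin{proof}
Let $\nabla\phi$ be the $L^2$ projection of $\ff$ onto $\nabla H^1(D)$, or onto $\nabla H_0^1(B_r)$ in the last case. Then $\mathbf w=\ff-\nabla\phi$ is divergence free and has zero normal, respectively tangential, trace. As $D$ is simply connected and $\partial B_r$ is connected, the estimate follows from \cite[Corollaries 3.16 and 3.19]{ABDG} and scaling. If $\di(S\ff)=0$, add to $\phi$ the solution $\psi\in H^1_0(D)$ of $\di(S\nabla\psi)=\di(S\mathbf w)$, for which $\|\nabla\psi\|_{L^2}\le C\|\mathbf w\|_{L^2}$. The sum is $S$-harmonic. In the last case it also lies in $H_0^1(B_r)$, so it vanishes.
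\end{proof}

\section{Analysis of the state equation: a dipole in a measurable medium}

The state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
\rot(\bmu^{-1}\rot\e)+i\omega\bs\e&=-i\omega\p\delta_{\x_0}&&\text{in }\Omega,\\
\di(\beps\e)&=0&&\text{in }\Omega_I,\\
(\bmu^{-1}\rot\e)\times\n=\mathbf 0,\qquad\beps\e\cdot\n&=0&&\text{on }\Gamma .
\end{aligned}\right.
\end{equation}
Until the end of Section \ref{ss:wp}, $\x_0\in\Omega_C$ is a Lebesgue point of $\bs$. We take it as the origin and set $\bs_0=\bs(\x_0)$. Formally, \eqref{state} implies $\di(\bs\e)=-\p\cdot\nabla\delta_{\x_0}$. One therefore expects $\e$ to resemble the electrostatic dipole field
\[
\K_\p=\nabla\phi_\p,\qquad\phi_\p=\p\cdot\nabla\Phi,\qquad
\Phi(\x)=\frac{1}{4\pi\sqrt{\det\bs_0}\,(\bs_0^{-1}\x\cdot\x)^{1/2}},
\]
where $-\di(\bs_0\nabla\Phi)=\delta_{\x_0}$. The product of a measurable matrix and a non-integrable field has no evident meaning as a distribution, so we prescribe the source through this singularity.

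A \textit{cut-off} is a function $\chi\in C_c^\infty(\Omega_C)$ equal to one near $\x_0$. We call $\e$ a \textit{punctured solution} if $(1-\chi)\e\in\V$ for every cut-off $\chi$, and $a[\e,\bv]=0$ for all $\bv\in\V$ vanishing near $\x_0$. This is the usual weak form of \eqref{state} away from $\x_0$.

\begin{prob}\label{P}
Given $\p\in\R^3$, find a punctured solution $\e$ such that
\begin{equation}\label{sing}
[\e-\K_\p]_r=o(r^{-3}),\qquad[\rot\e]_r=O(r^{-2})\qquad\text{as }r\to0 .
\end{equation}
\end{prob}

\begin{rmk}[The homogeneous case]\label{rmk:hom}
Under \eqref{hom}, the state of \cite{Cas} differs by an element of $\bm H(\rot;\Omega)$ from
\[
\K=-i\omega\mu_0\big(\p+z^{-2}\nabla(\p\cdot\nabla)\big)\frac{e^{iz|\x|}}{4\pi|\x|},\qquad z^2=-i\omega\mu_0\sigma_0 .
\]
Since $\K-\K_\p=O(|\x|^{-1})$ and $\rot\K=O(|\x|^{-2})$, that state solves Problem \ref{P}. The second condition in \eqref{sing} serves to exclude a magnetic dipole at $\x_0$.
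\end{rmk}

\begin{defi}[Regular positions]
The set $\Reg$ consists of the Lebesgue points $\x_0\in\Omega_C$ of $\bs$ near which there are $\bs$-harmonic functions $v_1,v_2,v_3$ with $\|\nabla v_j-\mathbf e_j\|_r\to0$ as $r\to0$. Here $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the canonical basis.
\end{defi}

\subsection{Source-free fields near a Lebesgue point}

We use two parameters $\theta\in(0,1/4]$ and $\kappa_0\in(0,1)$. In this subsection $C$ depends only on $\lambda$ and $\omega$, while $C_\theta$ may also depend on $\theta$. Our proofs impose finitely many smallness conditions, first on $\theta$ and then on $\kappa_0$ in terms of $\theta$. Both are fixed accordingly, and they depend only on $\lambda$ and $\omega$. Since $\kappa(r)\to0$, we can then choose $R$ with
\begin{equation}\label{R}
\overline{B_R}\subset\Omega_C,\qquad R\le\kappa_0,\qquad\kappa(r)\le\kappa_0\quad(0<r\le R).
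\end{equation}
We set $r_k=\theta^kR$ and $s=1-2/q_0$, and we define $\gamma>0$ by $\theta^\gamma=1/4$.

\begin{lem}\label{lem:step}
Let $\Z=\nabla u$, where $u$ is $\bs$-harmonic in $B_r$. There is $\bm\xi\in\C^3$ with $|\bm\xi|\le C\|\Z\|_r$ and
\[
\|\Z-\bm\xi\|_{\theta r}\le\big(C\theta+C_\theta\kappa(r)^s\big)\|\Z-(\Z)_r\|_r+C_\theta\kappa(r)|(\Z)_r| .
\]
\end{lem}
\begin{proof}
Put $S=(\bs)_r$ and $\m=(\Z)_r$. Let $w_1\in H_0^1(B_r)$ solve $\di(\bs\nabla w_1)=-\di((\bs-S)\m)$, so that $\|\nabla w_1\|_r\le C\kappa(r)|\m|$. The function $w_2=u-\m\cdot\x-w_1$ is $\bs$-harmonic, and
\[
N:=\|\nabla w_2\|_r\le\|\Z-\m\|_r+C\kappa(r)|\m| .
\]
Let $w_3$ be $S$-harmonic in $B_{r/2}$ with the same trace as $w_2$. The energy estimate, H\"older's inequality and \eqref{MDG} give
\[
\|\nabla(w_2-w_3)\|_{r/2}\le C\|(\bs-S)\nabla w_2\|_{r/2}\le C\kappa(r)^sN .
\]
Since $S$ is constant, $|\nabla w_3(\x_0)|+r\sup_{B_{r/4}}|\nabla^2w_3|\le CN$. The vector $\bm\xi=\m+\nabla w_3(\x_0)$ has the required properties.
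\end{proof}

Let $u_j$ be $\bs$-harmonic in $B_R$ with $u_j=x_j$ on $\partial B_R$. We write
\[
U=(\nabla u_1\,|\,\nabla u_2\,|\,\nabla u_3),\qquad\mathcal U=\{U\bc:\bc\in\C^3\},\qquad M(r)=(U)_r .
\]
The matrices $M(r)$ are real, and $M(R)=\Id$. For every constant matrix $S$, the function $u_j-x_j\in H_0^1(B_R)$ solves $\di(\bs\nabla(u_j-x_j))=-\di((\bs-S)\mathbf e_j)$. Therefore
\begin{equation}\label{energy}
\|U-\Id\|_R\le C\|\bs-S\|_R .
\end{equation}
This estimate does not use \eqref{R}.

\begin{lem}[Harmonic coordinates]\label{lem:coord}
For $r_{k+1}<r\le r_k$ let $d(r)=C_\theta\sum_{n=0}^k2^{n-k}\kappa(r_n)$, with a suitable $C_\theta$. Then, for all $\Z\in\mathcal U$, $\bc\in\C^3$, $0<r\le R$ and $\theta\le t\le1$,
\begin{gather}
\|\Z-(\Z)_r\|_r\le d(r)|(\Z)_r|,\label{flat}\\
\tfrac23\|\Z\|_r\le\|\Z\|_{tr}\le\tfrac32\|\Z\|_r,\label{slow}\\
|M(r)\bc|\ge C^{-1}(r/R)^{\gamma/2}|\bc| .\label{lower}
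\end{gather}
In particular $M(r)$ is invertible. Moreover $d(r)\le C_\theta\kappa_0$, and $d(r)\to0$ as $r\to0$.
\end{lem}
\begin{proof}
The last sentence is clear from the formula for $d$. Let $\Z=U\bc$ with $\bc\ne\mathbf0$, and put $\m_k=(\Z)_{r_k}$ and $d_k=\|\Z-\m_k\|_{r_k}/|\m_k|$. By \eqref{energy}, $d_0\le C\kappa(r_0)$. Suppose that $\m_k\neq\mathbf 0$ and $d_k\le\theta^{3/2}/2$. Then
\begin{equation}\label{between}
\|\Z-\m_k\|_r\le\theta^{-3/2}d_k|\m_k|\le\tfrac12|\m_k|\qquad(r_{k+1}\le r\le r_k),
\end{equation}
so $|\m_{k+1}|\ge|\m_k|/2$. We require $C\theta+C_\theta\kappa_0^s\le1/4$ in Lemma \ref{lem:step}, and obtain
\[
d_{k+1}\le\tfrac12d_k+C_\theta\kappa(r_k).
\]
For small $\kappa_0$ the induction continues for all $k$, and $d_k\le C_\theta\sum_{n\le k}2^{n-k}\kappa(r_n)$. Together with \eqref{between}, this proves \eqref{flat}.

Both $\|\Z\|_r$ and $\|\Z\|_{tr}$ differ from $|(\Z)_r|$ by at most $\theta^{-3/2}d(r)|(\Z)_r|$. This gives \eqref{slow} and $\|\Z\|_r\le2|(\Z)_r|$ for small $\kappa_0$. Finally, \eqref{lower} follows by iterating \eqref{slow}, since $2/3\ge\theta^{\gamma/2}$ and $\|\Z\|_R\ge|\bc|$.
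\end{proof}

A \textit{local solution} in $B_\rho$ is a field $\T\in\bm H(\rot;B_\rho)$ with $\rot\h_\T=-i\omega\bs\T$ in $B_\rho$. The next result is the main step of the analysis.

\begin{prop}[Expansion of local solutions]\label{prop:exp}
Let $\rho\le R$, and let $\T$ be a local solution, or the gradient of a $\bs$-harmonic function, in $B_\rho$. There is a unique $\bc(\T)\in\C^3$ such that $\|\T-U\bc(\T)\|_r=O(r^\gamma)$. For all $\Z\in\mathcal U$ and $r\le\rho$,
\begin{equation}\label{exp}
\|\T-U\bc(\T)\|_r+r\|\h_\T\|_r\le C_\theta(r/\rho)^\gamma N,\qquad\|U\bc(\T)-\Z\|_\rho\le C_\theta N,
\end{equation}
where $N=\|\T-\Z\|_\rho+\rho\|\h_\T\|_\rho+\rho\|\Z\|_\rho$. Every vector of $\C^3$ equals $\bc(\T)$ for some local solution $\T$ in a sufficiently small ball.
\end{prop}
\begin{proof}
Write $\h=\h_\T$. In both cases
\[
\di(\bs\T)=0,\qquad\rot\T=\bmu\h,\qquad\di(\bmu\h)=0,\qquad|\rot\h|\le C|\T| .
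\]
For a number $\Lambda\ge1$ to be chosen, set
\[
X(r,\Z)=\|\T-\Z\|_r+\Lambda r\|\h\|_r+r\|\Z\|_r .
\]

\textit{Step 1.} We claim that for $r\le\rho$ and $\Z\in\mathcal U$ there is $\Z'\in\mathcal U$ with
\begin{equation}\label{contr}
X(\theta r,\Z')\le\tfrac14X(r,\Z),\qquad\|\Z'-\Z\|_r\le CX(r,\Z).
\end{equation}
Abbreviate $X=X(r,\Z)$. Lemma \ref{lem:grad} provides a $\bs$-harmonic $v$ with $\|\T-\Z-\nabla v\|_r\le Cr\|\h\|_r$; in particular $\|\nabla v\|_r\le CX$. Let $\bm\xi$ be the vector that Lemma \ref{lem:step} associates with $\nabla v$. Let $\mathbf Y\in\mathcal U$ satisfy $(\mathbf Y)_{\theta r}=\bm\xi$, and set $\Z'=\Z+\mathbf Y$. By Lemma \ref{lem:coord}, $\|\mathbf Y\|_r\le CX$ and $\|\mathbf Y-\bm\xi\|_{\theta r}\le C_\theta\kappa_0X$. Hence
\[
\|\T-\Z'\|_{\theta r}\le\big(C\theta+C_\theta\kappa_0^s+C_\theta\Lambda^{-1}\big)X,\qquad\theta r\|\Z'\|_{\theta r}\le C\theta X .
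\]
Lemma \ref{lem:grad} also provides a $\bmu$-harmonic $w$ with $\|\h-\nabla w\|_r\le Cr\|\T\|_r$. Apply the second bound in \eqref{MDG} to $w$, and use $r\|\T\|_r\le X$ and $r\le\kappa_0$. This gives
\[
\Lambda\theta r\|\h\|_{\theta r}\le C\theta^\alpha\Lambda r\|\h\|_r+C_\theta\Lambda r^2\|\T\|_r\le\big(C\theta^\alpha+C_\theta\Lambda\kappa_0\big)X .
\]
Altogether $X(\theta r,\Z')\le(C\theta^\alpha+C_\theta\Lambda^{-1}+C_\theta\Lambda\kappa_0^s)X$. We obtain \eqref{contr} by choosing $\theta$ small, then $\Lambda$ large, and then $\kappa_0$ small.

\textit{Step 2.} Iterate \eqref{contr} on the radii $\rho_k=\theta^k\rho$, starting from $\Z_0=\Z$. This yields $\Z_k\in\mathcal U$ with $X(\rho_k,\Z_k)\le4^{-k}\Lambda N$ and, by \eqref{slow},
\[
\|\Z_{k+1}-\Z_k\|_{\rho_n}\le C(3/2)^{k-n}4^{-k}\Lambda N\qquad(k\ge n).
\]
Thus $\Z_k$ converges to some $U\bc(\T)$, and $\|U\bc(\T)-\Z_n\|_{\rho_n}\le C4^{-n}\Lambda N$. This proves \eqref{exp}, first for $r=\rho_n$ and then for all $r\le\rho$. By \eqref{lower}, $\|U\bc\|_r=O(r^\gamma)$ only if $\bc=\mathbf0$. So $\bc(\T)$ is unique; in particular it is independent of $\Z$ and $\rho$, and linear in $\T$.

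\textit{Step 3.} Given $\Z\in\mathcal U$, the Lax--Milgram lemma gives $\bz\in\bm H_0(\rot;B_\rho)$ with
\[
\rot(\bmu^{-1}\rot\bz)+i\omega\bs\bz=-i\omega\bs\Z .
\]
Then $\T=\Z+\bz$ is a local solution and $\di(\bs\bz)=0$. By Lemma \ref{lem:grad}, $\|\bz\|_\rho\le C\rho\|\rot\bz\|_\rho$. Testing with $\overline\bz$ and taking real parts gives $\|\rot\bz\|_\rho\le C\rho\|\Z\|_\rho$. Hence $N\le C\rho\|\Z\|_\rho$. By \eqref{exp}, the linear map $\Z\mapsto U\bc(\T)$ is within $C_\theta\rho$ of the identity of $(\mathcal U,\|\cdot\|_\rho)$, so it is onto for small $\rho$.
\end{proof}

\begin{cor}\label{cor:reg}
We have $\x_0\in\Reg$ if and only if $M(r)$ converges, as $r\to0$, to an invertible matrix $M_0$. In that case $\x_0$ is a Lebesgue point of every $\T$ as in Proposition \ref{prop:exp}, and $\T(\x_0)=M_0\bc(\T)$.
\end{cor}
\begin{proof}
If $M(r)\to M_0$, then $\|U-M_0\|_r\to0$ by \eqref{flat}. This gives the last assertion, and the columns of $UM_0^{-1}$ show that $\x_0\in\Reg$. Conversely, if $v_j$ are as in the definition, then $M(r)\bc(\nabla v_j)\to\mathbf e_j$. The matrix with columns $\bc(\nabla v_j)$ is therefore invertible, and $M(r)$ converges to its inverse.
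\end{proof}

The following estimate will control the magnetic field of the dipole.

\begin{lem}\label{lem:morrey}
If $\bv\in\bm H(\rot;B_R)$ and $\di(\bs\bv)=0$ in $B_R$, then
\[
r^{1/2}\|\bv\|_r\le C_\theta\big(R^{1/2}\|\bv\|_R+\|\rot\bv\|_{L^2(B_R)}\big)\qquad(0<r\le R).
\]
\end{lem}
\begin{proof}
Lemmas \ref{lem:grad} and \ref{lem:step} give $\|\bv\|_{\theta r}\le(C+C_\theta\kappa_0^s)\|\bv\|_r+C_\theta r\|\rot\bv\|_r$. We require $\theta^{1/2}(C+C_\theta\kappa_0^s)\le1/2$. Then $y_k=r_k^{1/2}\|\bv\|_{r_k}$ satisfies $y_{k+1}\le\frac12y_k+C_\theta\|\rot\bv\|_{L^2(B_R)}$, and the claim follows.
\end{proof}

\subsection{Reciprocity and well-posedness}\label{ss:wp}

From now on constants may also depend on $\theta$, on $R$ and on the constant in \eqref{Tl}. For a punctured solution $\e$, a local solution $\T$ in $B_\rho$ and a cut-off $\chi$ supported in $B_\rho$, define
\begin{equation}\label{pair}
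\la\e,\T\ra=\int\nabla\chi\cdot(\T\times\h_\e-\e\times\h_\T).
\end{equation}
This does not depend on $\chi$. Indeed, if $\zeta$ is the difference of two such cut-offs, the integral with $\zeta$ in place of $\chi$ equals $a[\e,\zeta\T]-a[\zeta\e,\T]=0$.

For $\rho\le R$, let $\mathcal L_\rho$ be the dual of $\bm H(\rot;\Omega^\rho)$. Its elements act on $\V$ by restriction. If $\ell\in\mathcal L_\rho$, then $\T_\ell$ is a local solution in $B_\rho$, and
\begin{equation}\label{rec}
\ell(\e[\bj])=-i\omega\int\bj\cdot\T_\ell,\qquad\ell(\e)=\la\e,\T_\ell\ra
\end{equation}
for every $\bj\in\bm L^2(\Omega_C)$ and every punctured solution $\e$. The first identity is the symmetry of $a$. For the second, subtract $a[\e,(1-\chi)\T_\ell]=0$ from $\ell(\e)=a[(1-\chi)\e,\T_\ell]$.

\begin{lem}\label{lem:pair}
Let $\e$ be a punctured solution and $\q\in\C^3$. Suppose that $[\e-\K_\q]_r=o(r^{-3})$ and $[\rot\e]_r=O(r^{-2})$ along a sequence of radii $r\to0$. Then, along that sequence, every local solution $\T$ satisfies
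\[
\la\e,\T\ra=-i\omega\,\q\cdot\m+o(|\m|)+O(r^\gamma),\qquad\m=M(r)\bc(\T).
\]
If $\bc(\T)\ne\mathbf0$, the term $O(r^\gamma)$ can be omitted.
\end{lem}
\begin{proof}
Let $\mathcal E$ stand for any quantity of the form $o(|\m|)+O(r^\gamma)$. By \eqref{flat} and \eqref{exp},
\[
\|\T-\m\|_r+r\|\h_\T\|_r=\mathcal E .
\]
By Lemma \ref{lem:grad} there is $\phi$, with zero mean on $A_r$, such that $[\e-\nabla\phi]_r=O(r^{-1})$. The odd function $\phi_\q$ also has zero mean on $A_r$, so Poincar\'e's inequality gives $[\phi-\phi_\q]_r=o(r^{-2})$.

In \eqref{pair} take $\chi$ with $\nabla\chi$ compactly supported in $A_r$ and $|\nabla\chi|\le C/r$. Then $\int|\nabla\chi||f||g|\le Cr^2[f]_r[g]_r$. Replacing $\T$ by $\m=\nabla(\m\cdot\x)$ in the first term, and $\e$ by $\nabla\phi$ in the second, therefore costs $\mathcal E$. For $\psi\in H^1(A_r)$ and $\h\in\bm H(\rot;A_r)$, integration by parts gives
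\[
\int\nabla\chi\cdot(\nabla\psi\times\h)=-\int\psi\,\nabla\chi\cdot\rot\h .
\]
Using the equations for $\e$ and $\T$, we arrive at
\[
\la\e,\T\ra=i\omega\int\nabla\chi\cdot\big((\m\cdot\x)\bs\e-\phi\,\bs\T\big)+\mathcal E .
\]
Since $\x_0$ is a Lebesgue point of $\bs$, we have $[\bs\e-\bs_0\K_\q]_r=o(r^{-3})$ and $[\bs\T-\bs_0\m]_r=\mathcal E$. Thus, up to $\mathcal E$, the last integral equals
\[
\int\bs_0\nabla\chi\cdot\big((\m\cdot\x)\nabla\phi_\q-\phi_\q\m\big)=-\int\phi_\q\di\big(\bs_0\nabla(\chi\,\m\cdot\x)\big)=-\q\cdot\m ,
\]
where we used $-\di(\bs_0\nabla\phi_\q)=\q\cdot\nabla\delta_{\x_0}$. The last assertion follows from \eqref{lower}.
\end{proof}

Next we examine small sources. Let $\e^\tau_\p=\e[\,|B_\tau|^{-1}\mathbf 1_{B_\tau}\p\,]$ be the field of a uniform current on $B_\tau$ with total intensity $\p$. Seen from a distance, this source has the effective intensity $M(\tau)^T\p$, whether or not $\x_0$ is regular.

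\begin{prop}[Shrinking sources]\label{prop:small}
There is an injective linear map $\q\mapsto\bG_\q$ from $\C^3$ to the punctured solutions such that $\la\bG_\q,\T\ra=-i\omega\,\q\cdot\bc(\T)$ for all local solutions $\T$. For $\tau\le\rho\le R$,
\begin{equation}\label{small}
\|\bG_\q\|_{\bm H(\rot;\Omega^\rho)}\le C_\rho|\q|,\qquad
\|\e_\p^\tau-\bG_{M(\tau)^T\p}\|_{\bm H(\rot;\Omega^\rho)}\le C_\rho\tau^\gamma|\p| ,
\end{equation}
where $C_\rho$ depends on $\x_0$ only through $R$.
\end{prop}
\begin{proof}
Let $\ell\in\mathcal L_\rho$. From \eqref{Tl}, \eqref{lower}, \eqref{rec}, and \eqref{exp} with $\Z=\mathbf0$, we get
\begin{equation}\label{small2}
|\bc(\T_\ell)|\le C_\rho\|\ell\|,\qquad
\big|\ell(\e_\p^\tau)+i\omega M(\tau)^T\p\cdot\bc(\T_\ell)\big|\le C_\rho\tau^\gamma|\p|\,\|\ell\| .
\end{equation}
Take $\p=\p_\tau:=M(\tau)^{-T}\q$, which is $O(\tau^{-\gamma/2})$ by \eqref{lower}. Then $\bF_\tau:=\e^\tau_{\p_\tau}$ is a Cauchy family in every $\bm H(\rot;\Omega^\rho)$ as $\tau\to0$. Its limit $\bG_\q$ is a punctured solution with $\ell(\bG_\q)=-i\omega\,\q\cdot\bc(\T_\ell)$, and \eqref{small} follows from \eqref{small2}.

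Now fix a local solution $\T$ and a cut-off $\chi$ supported in its domain. For small $\tau$, the integral \eqref{pair} with $\bF_\tau$ in place of $\e$ equals
\[
a[\bF_\tau,\chi\T]-a[\chi\bF_\tau,\T]=-i\omega\,\p_\tau\cdot(\T)_\tau=-i\omega\,\q\cdot\bc(\T)+O(\tau^{\gamma/2}).
\]
Letting $\tau\to0$ gives the formula for $\la\bG_\q,\T\ra$. Injectivity follows, because $\bc(\T)$ takes every value.
\end{proof}

\begin{teo}[Well-posedness of the state equation]\label{thm:state}
Let $\bmu,\bs,\beps$ be elliptic, and let $\x_0\in\Omega_C$ be a Lebesgue point of $\bs$. Problem \ref{P} is solvable for every $\p\in\R^3$ if and only if $\x_0\in\Reg$. In that case the following hold.
\begin{enumerate}
\item[(i)] The solution $\e_\p$ is unique and linear in $\p$, and
\begin{equation}\label{dual}
\ell(\e_\p)=-i\omega\,\p\cdot\T_\ell(\x_0)\qquad\forall\ell\in\mathcal L_\rho,\ 0<\rho\le R .
\end{equation}
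\item[(ii)] Let $\bj_\tau$ vanish outside $B_\tau$, with $\|\bj_\tau\|_\tau=O(\tau^{-3})$ and $\int\bj_\tau\to\p$ as $\tau\to0$. Then $\e[\bj_\tau]\to\e_\p$ in $\bm H(\rot;\Omega^\rho)$ for every $\rho\le R$. For uniform currents,
\begin{equation}\label{rate}
\|\e^\tau_\p-\e_\p\|_{\bm H(\rot;\Omega^\rho)}\le C_\rho\big(|M(\tau)-M_0|+\tau^\gamma\big)|\p|\qquad(\tau\le\rho).
\end{equation}
\end{enumerate}
\end{teo}
\begin{proof}
\textit{Necessity.} Let $\e_j$ solve Problem \ref{P} for $\p=\mathbf e_j$. Given $\bc\ne\mathbf0$, choose a local solution with $\bc(\T)=\bc$. Let $\mathbf L$ be the vector with components $(-i\omega)^{-1}\la\e_j,\T\ra$. By Lemma \ref{lem:pair},
\[
\mathbf L=M(r)\bc+o(|M(r)\bc|)\qquad(r\to0).
\]
Hence $0<|M(r)\bc|\le2|\mathbf L|$ for small $r$, and $M(r)\bc\to\mathbf L\neq\mathbf0$. So $M(r)$ has an invertible limit, and $\x_0\in\Reg$ by Corollary \ref{cor:reg}.

In the rest of the proof $\x_0\in\Reg$.

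\textit{Uniqueness.} By \eqref{rec}, Lemma \ref{lem:pair} and Corollary \ref{cor:reg}, any solution satisfies \eqref{dual}. This determines it on every $\Omega^\rho$.

\textit{Existence: growth.} Set $\e=\bG_{M_0^T\p}$. Then
\begin{equation}\label{pairp}
\la\e,\T\ra=-i\omega\,\p\cdot\T(\x_0)\qquad\text{for all local solutions }\T .
\end{equation}
The matrices $M(r)^{-1}$ are now bounded on $(0,R]$. So \eqref{rec} and the second bound in \eqref{exp}, with $\Z=\mathbf0$, give
\begin{equation}\label{bound}
|\ell(\e)|\le C'\big(\|\T_\ell\|_\rho+\rho\|\rot\T_\ell\|_\rho\big)\qquad(\ell\in\mathcal L_\rho).
\end{equation}
Here and below $C'$ may depend on $\x_0$ and $\p$, but not on $\rho$. By \eqref{Tl} the right-hand side is at most $C'\rho^{-3/2}\|\ell\|$. Hence $\|\e\|_{L^2(\Omega^\rho)}\le C'\rho^{-3/2}$.

Next take $\ell(\bv)=\int_{\Omega^\rho}\bg\cdot\rot\bv$ with $\bg\in\bm L^2(\Omega^\rho)$. Testing \eqref{Tl} with gradients of functions in $C_c^\infty(\Omega_C)$ shows that $\di(\bs\T_\ell)=0$ in all of $\Omega_C$. By Lemma \ref{lem:morrey}, the right-hand side of \eqref{bound} is then at most $C'\rho^{-1/2}\|\bg\|_{L^2}$. Hence $\|\rot\e\|_{L^2(\Omega^\rho)}\le C'\rho^{-1/2}$. Taking $\rho=r/2$, we conclude that
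\begin{equation}\label{growth}
[\e]_r\le C'r^{-3},\qquad[\rot\e]_r\le C'r^{-2}\qquad(r\le R).
\end{equation}

\textit{Existence: the singularity.} Let $\bF_r(\mathbf y)=r^3\e(r\mathbf y)$ and $\bs_r(\mathbf y)=\bs(r\mathbf y)$. We work in $L^2_{loc}(\R^3\setminus\{0\})$. By \eqref{growth}, $\bF_r$ is bounded and $\rot\bF_r\to\mathbf0$ as $r\to0$. Moreover $\di(\bs_r\bF_r)=0$, and the uniformly bounded matrices $\bs_r$ converge to $\bs_0$.

Any sequence $r\to0$ thus has a subsequence along which $\bF_r\rightharpoonup\bF$ and $\bs_r\bF_r\rightharpoonup\bs_0\bF$. By the div--curl lemma, $\bs_r\bF_r\cdot\overline{\bF_r}\to\bs_0\bF\cdot\overline\bF$ in distributions. It follows that $\bs_r(\bF_r-\bF)\cdot\overline{(\bF_r-\bF)}\to0$ in distributions, so the convergence of $\bF_r$ is strong.

The limit is the gradient of a $\bs_0$-harmonic function in $\R^3\setminus\{0\}$. By \eqref{growth} and interior estimates, $|\bF(\mathbf y)|\le C'|\mathbf y|^{-3}$ for all $\mathbf y\neq\mathbf 0$. After a linear change of variables, expand the potential in spherical harmonics. Only a constant and the term homogeneous of degree $-2$ are compatible with this bound. Therefore $\bF=\K_\q$ for some $\q\in\C^3$.

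Lemma \ref{lem:pair} applies along the subsequence and gives $\la\e,\T\ra=-i\omega\,\q\cdot\T(\x_0)$. Since $\T(\x_0)=M_0\bc(\T)$ takes every value, comparison with \eqref{pairp} yields $\q=\p$. The whole family $\bF_r$ thus converges to $\K_\p$, and \eqref{sing} holds. This completes the proof of (i).

\textit{Proof of (ii).} Estimate \eqref{rate} follows from \eqref{small}. For general currents, \eqref{rec} and \eqref{dual} give
\[
\ell(\e[\bj_\tau]-\e_\p)=-i\omega\int\bj_\tau\cdot\big(\T_\ell-\T_\ell(\x_0)\big)-i\omega\Big(\int\bj_\tau-\p\Big)\cdot\T_\ell(\x_0).
\]
By \eqref{exp} and \eqref{small2}, $\|\T_\ell-\T_\ell(\x_0)\|_\tau\le C_\rho(\|U-M_0\|_\tau+\tau^\gamma)\|\ell\|$. Both terms therefore tend to zero, uniformly for $\|\ell\|\le1$.
\end{proof}

\subsection{The set of regular positions}

We now show that the condition $\x_0\in\Reg$ is met almost everywhere, and we give a criterion that can be checked at a prescribed point.

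\begin{teo}[Almost every position is regular]\label{thm:reg}
For every elliptic $\bs$, the set $\Omega_C\setminus\Reg$ has Lebesgue measure zero. Moreover $\Reg$ contains every $\x_0\in\Omega_C$ such that
\begin{equation}\label{dini}
\int_0\kappa_1(\x_0,r)\,\frac{dr}r<\infty ,
\end{equation}
the integral being taken near $r=0$.
\end{teo}
\begin{proof}
For a ball $B\subset\Omega_C$ with rational center and radius, let $U_B$ be the matrix of the gradients of the $\bs$-harmonic functions with traces $x_j$ on $\partial B$. Let $P_B\subset B$ be the set of common Lebesgue points of $\bs$ and $U_B$ at which $U_B$ is invertible. If $\x\in P_B$, the columns of $U_BU_B(\x)^{-1}$ show that $\x\in\Reg$. So the measurable set $P=\bigcup_BP_B$ is contained in $\Reg$.

Suppose that $\Omega_C\setminus P$ has positive measure. Then it has a density point $\x_0\in\Omega_C$ that is also a Lebesgue point of $\bs$. For small $r$, choose a rational ball $B\subset B_r$ with $|B|\ge|B_r|/2$. A matrix at distance less than one from $\Id$ is invertible. Hence \eqref{energy}, applied on $B$, gives
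\[
|B\setminus P_B|\le\int_B|U_B-\Id|^2\le C\int_{B_r}|\bs-\bs(\x_0)|^2=o(r^3).
\]
Thus $P$ has lower density at least $1/2$ at $\x_0$, a contradiction.

Now assume \eqref{dini}, and take $\x_0$ as the origin. We have $\kappa_1(r)\le C\kappa_1(r')$ for $r\le r'\le r/\theta$. So $\kappa_1(r)\to0$, and $\kappa_1$ is summable along geometric sequences of ratio $\theta$. As $|(\bs)_{tr}-(\bs)_r|\le C\kappa_1(r)$ for $\theta\le t\le1$, the means $(\bs)_r$ converge, and $\x_0$ is a Lebesgue point of $\bs$. Choose $R$ as in \eqref{R}. Young's inequality for convolutions gives $\sum d(r_k)^2\le C\sum\kappa(r_k)^2\le C\sum\kappa_1(r_k)$. Therefore
\begin{equation}\label{eta}
\eta_k:=\kappa_1(r_k)+\kappa(r_k)d(r_k)\qquad\text{is summable.}
\end{equation}

Fix a radial $\varphi\in C_c^\infty(B_{\sqrt\lambda})$ with integral one. For a constant elliptic matrix $S$, put
\[
\varphi_r^S(\x)=r^{-3}(\det S)^{-1/2}\varphi(S^{-1/2}\x/r).
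\]
This kernel is supported in $B_r$ and has integral one. It is bounded by $Cr^{-3}$, and so are its derivatives with respect to $S$. A compactly supported radial function with zero integral has a compactly supported Newtonian potential. After a change of variables, this gives
\[
\varphi^S_{\theta r}-\varphi^S_r=\di(S\nabla\psi),\qquad\psi\in C_c^\infty(B_r),\quad|\nabla^2\psi|\le Cr^{-3}.
\]
Let $\Z=\nabla u=U\bc$ with $\bc\ne\mathbf0$. Integrating by parts and using the equation for $u$, we find
\[
\int(\varphi^S_{\theta r}-\varphi^S_r)\,\partial_ju=\int S\nabla u\cdot\nabla\partial_j\psi=\int(S-\bs)\Z\cdot\nabla\partial_j\psi .
\]
Put $S_k=(\bs)_{r_k}$, $\m_k=(\Z)_{r_k}$ and $\mathbf w_k=\int\varphi^{S_k}_{r_k}\Z$. For $r=r_k$ and $S=S_k$, the last integral is at most $C\eta_k|\m_k|$ in modulus, by \eqref{flat}. Replacing $S_k$ by $S_{k+1}$ in $\int\varphi^{S_k}_{r_{k+1}}\Z$ costs at most $C\kappa_1(r_k)|\m_k|$. Also $|\mathbf w_k-\m_k|\le Cd(r_k)|\m_k|\le|\m_k|/2$ for small $\kappa_0$. Hence $\mathbf w_k\ne\mathbf0$ and
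\begin{equation}\label{prod}
|\mathbf w_{k+1}-\mathbf w_k|\le C\eta_k|\mathbf w_k| .
\end{equation}
By \eqref{eta}, $\mathbf w_k$ converges to a nonzero limit, and by \eqref{flat} $M(r)\bc$ has the same limit. Corollary \ref{cor:reg} concludes the proof.
\end{proof}

Both statements of Theorem \ref{thm:reg} are sharp in the following sense.

\begin{prop}[Counterexamples]\label{prop:sharp}
Let $\bmu$ and $\beps$ be elliptic.
\begin{enumerate}
\item[(i)] Let $\x_0\in\Omega_C$, and let $\varpi$ be a concave modulus of continuity with $\int_0\varpi(r)\,dr/r=\infty$. There are elliptic conductivities $\bs^-$ and $\bs^+$, with modulus of continuity $C\varpi$, for which Problem \ref{P} has no solution for any $\p\ne\mathbf0$. For such $\p$ and small $\rho$, the norm $\|\e^\tau_\p\|_{\bm H(\rot;\Omega^\rho)}$ tends, as $\tau\to0$, to zero for $\bs^-$ and to infinity for $\bs^+$.
\item[(ii)] There is a continuous elliptic $\bs$ such that $\Omega_C\setminus\Reg$ has Hausdorff dimension three.
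\end{enumerate}
\end{prop}
\begin{proof}
Put $r=|\x|$ and $t=-\log r$. For a smooth real function $\psi(t)$, let
\begin{equation}\label{radial}
\bs=\Id+\beta\Big(\Id-\frac{\x\otimes\x}{|\x|^2}\Big),\qquad\beta=\tfrac12\big(\psi''+(\psi')^2-3\psi'\big).
\end{equation}
The function $f(r)x_j/r$ is $\bs$-harmonic for $\x\neq\mathbf 0$ if $(r^2f')'=2(1+\beta)f$, and $f=re^{\psi(t)}$ satisfies this equation. So $e^{\psi(t)}x_j$ is $\bs$-harmonic away from the origin. Fix a nonnegative $\zeta\in C_c^\infty(0,1)$ with integral one.

(i) Take $\x_0$ as the origin. Let $\psi=0$ for $t\le k_0$, with $k_0$ large, and
\[
\psi'(t)=\pm\sum_{k\ge k_0}\varpi(e^{-k-1})\,\zeta(t-k).
\]
The conductivity \eqref{radial} is elliptic, and $|\bs-\Id|+r|\nabla\bs|\le C\varpi(r)$. By concavity of $\varpi$, it has modulus of continuity $C\varpi$. Since $\psi'\to0$, the gradient of $e^\psi x_j$ is $O(r^{-1/2})$, so these functions lie in $H^1$ and are $\bs$-harmonic across the origin. By the divergence theorem,
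\[
M(r)=m(r)\Id,\qquad m(r)=e^{\psi(-\log r)-\psi(-\log R)} .
\]
The divergence of the Dini integral means that $m(r)$ tends to $0$ or $\infty$, according to the sign.

If Problem \ref{P} had a solution $\e$ with $\p\neq\mathbf0$, Lemma \ref{lem:pair} with $\bc(\T)=\p$ would give $\la\e,\T\ra=-i\omega\,m(r)(|\p|^2+o(1))$. The left-hand side does not depend on $r$, so $m(r)$ would have a finite nonzero limit. This is a contradiction. The last assertion follows from Proposition \ref{prop:small}, because $\e^\tau_\p=m(\tau)\bG_\p+O(\tau^\gamma)$ and $\bG_\p\ne\mathbf0$.

(ii) For small $w>0$, let $\bs^w$ be given by \eqref{radial} with $\psi'=w\zeta$ and $\psi(0)=0$. Then $\bs^w-\Id$ is of size $O(w)$ and is compactly supported in $\{e^{-1}<r<1\}$. The $\bs^w$-harmonic function $e^\psi x_1$ equals $x_1$ for $r\ge1$ and $e^wx_1$ for $r\le e^{-1}$. We call \textit{core} of a ball the open concentric ball whose radius is smaller by the factor $e^{-1}$.

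Let $b_k=b_0^{2^k}$, with $b_0$ small. Generation $0$ consists of one closed ball of radius $b_0$ in $\Omega_C$. To form generation $k+1$, place $N_k\ge c(b_k/b_{k+1})^3$ disjoint closed balls of radius $b_{k+1}$ in the core of each ball of generation $k$, where $c\in(0,1)$ is absolute. Let $Q$ be the compact set of points that belong to a ball of every generation.

Consider the probability measure on $Q$ that gives equal mass to all balls of the same generation. A ball of generation $k$ has mass at most $c^{-k}(b_k/b_0)^3$. Any ball of radius $r\in[b_{k+1},b_k]$ meets at most $27(r/b_{k+1})^3$ balls of generation $k+1$. Its mass is therefore at most $Cc^{-k}r^3\le Cr^3|\log r|^C$. By the mass distribution principle, $Q$ has dimension three.

Let $w_k=w_0/(k+1)$, with $w_0$ small. Define $\bs$ by adding to $\Id$ a rescaled copy of $\bs^{w_k}-\Id$ in each ball of generation $k$, for all $k$. The supports are disjoint and $w_k\to0$, so $\bs$ is elliptic and continuous.

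Start from the function $x_1$, and insert suitable multiples of rescaled copies of $e^\psi x_1$, up to additive constants, one generation at a time. This produces functions $u^{(k)}$ that are harmonic for the conductivity truncated after generation $k$. On the cores of generation $k$,
\[
\nabla u^{(k)}=L_k\mathbf e_1,\qquad L_k=e^{w_0+\dots+w_k}\to\infty .
\]
The truncated conductivities converge uniformly, and $u^{(k)}=x_1$ outside the first ball. So $u^{(k)}$ converges in $H^1$ to a $\bs$-harmonic $u$. Since $u=u^{(k)}$ outside the balls of generation $k+1$, the mean of $\nabla u$ on each core of generation $k$ is $L_k\mathbf e_1$. If $\x_0\in Q$, then $B_{2b_k}(\x_0)$ contains such a core, and so $\|\nabla u\|_{2b_k}\to\infty$. By Corollary \ref{cor:reg}, $\x_0\notin\Reg$.
\end{proof}

\section{The control problem}

Let $\Omega_o\subset\Omega$ be a measurable observation region. Given $\e_d,\mathbf H_d\in\bm L^2(\Omega_o)$ and $\nu_E,\nu_H\ge0$, set
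\[
J(\e)=\frac{\nu_E}2\int_{\Omega_o}|\e-\e_d|^2+\frac{\nu_H}2\int_{\Omega_o}|\bmu^{-1}\rot\e-\mathbf H_d|^2 .
\]
Let $\x_0\in\Reg\setminus\overline{\Omega_o}$ and $\nu\ge0$, and let $\mathcal P_{ad}\subset\R^3$ be nonempty, compact and convex. We consider
\begin{equation}\label{ocp}
\min_{\p\in\mathcal P_{ad}}F(\p),\qquad F(\p)=J(\e_\p)+\frac\nu2|\p|^2 .
\end{equation}
By Remark \ref{rmk:hom} and Theorem \ref{thm:state}, the problem of \cite{Cas} is the special case in which \eqref{hom} holds, $\Omega_o=\Omega^r$ and $\mathcal P_{ad}$ is a box. The function $F$ is a convex polynomial of degree at most two. A minimizer therefore exists, and it is unique if $\nu>0$.

\subsection{Necessary and sufficient conditions for optimality}

\begin{defi}[Adjoint state]
The adjoint state associated with a state $\e$ is the field $\T\in\V$ such that, for all $\bv\in\V$,
\begin{equation}\label{adj}
\begin{split}
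\int_\Omega\bmu^{-1}\rot\T\cdot\rot\overline\bv&-i\omega\int_{\Omega_C}\bs\T\cdot\overline\bv\\
&=\nu_E\int_{\Omega_o}(\e-\e_d)\cdot\overline\bv+\nu_H\int_{\Omega_o}(\bmu^{-1}\rot\e-\mathbf H_d)\cdot\bmu^{-1}\rot\overline\bv .
\end{split}
\end{equation}
\end{defi}

This is the first of the two adjoint equations of \cite{Cas}; the second will not be needed. Let $\ell_\e(\bv)$ be the complex conjugate of the right-hand side of \eqref{adj}. Conjugating \eqref{adj} shows that $\overline\T=\T_{\ell_\e}$, so $\T$ exists and is unique. Furthermore,
\begin{equation}\label{taylor}
J(\e+\bv)=J(\e)+\re\ell_\e(\bv)+\frac{\nu_E}2\int_{\Omega_o}|\bv|^2+\frac{\nu_H}2\int_{\Omega_o}|\bmu^{-1}\rot\bv|^2 .
\end{equation}
Since $\x_0\notin\overline{\Omega_o}$, we have $\ell_\e\in\mathcal L_\rho$ for small $\rho$. By Corollary \ref{cor:reg} the value $\T(\x_0)$ exists, whatever the targets are, although $\T$ need not be continuous. Taking real parts in \eqref{dual} gives
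\begin{equation}\label{gradient}
\re\ell_\e(\e_\q)=\re\big(-i\omega\,\q\cdot\overline{\T(\x_0)}\big)=-\omega\,\q\cdot\im\T(\x_0)\qquad\forall\q\in\R^3 .
\end{equation}

\begin{teo}[First order optimality conditions]\label{thm:opt}
Let $\bmu,\bs,\beps$ be elliptic and $\x_0\in\Reg\setminus\overline{\Omega_o}$. This covers almost every point of $\Omega_C\setminus\overline{\Omega_o}$, and every point of that set at which \eqref{dini} holds. Let $\p^*\in\mathcal P_{ad}$, and let $\T^*$ be the adjoint state associated with $\e_{\p^*}$. Then $\p^*$ solves \eqref{ocp} if and only if
\begin{equation}\label{vi}
\big(\nu\p^*-\omega\im\T^*(\x_0)\big)\cdot(\p-\p^*)\ge0\qquad\forall\p\in\mathcal P_{ad}.
\end{equation}
If $\nu>0$, this is equivalent to
\[
\p^*=\operatorname{Proj}_{\mathcal P_{ad}}\Big(\frac\omega\nu\im\T^*(\x_0)\Big).
\]
Moreover, if $\nu>0$, $\p^*$ solves \eqref{ocp}, and $\p^*_\tau$ solves \eqref{ocp} with $\e_\p$ replaced by $\e^\tau_\p$, then
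\[
|\p^*_\tau-\p^*|=O\big(|M(\tau)-M_0|+\tau^\gamma\big)\qquad\text{as }\tau\to0 .
\]
\end{teo}
\begin{proof}
The statement about the admissible points is Theorem \ref{thm:reg}. By \eqref{taylor}, \eqref{gradient} and the linearity of $\p\mapsto\e_\p$,
\[
\nabla F(\p^*)=\nu\p^*-\omega\im\T^*(\x_0).
\]
As $F$ and $\mathcal P_{ad}$ are convex, \eqref{vi} is necessary and sufficient. For $\nu>0$ it is the inequality that characterizes the projection.

Let $F_\tau(\p)=J(\e_\p^\tau)+\frac\nu2|\p|^2$. The variational inequalities for $\p^*$ and $\p_\tau^*$, together with the strong convexity of $F$, give
\[
\nu|\p^*_\tau-\p^*|^2\le\big(\nabla F(\p^*_\tau)-\nabla F_\tau(\p^*_\tau)\big)\cdot(\p^*_\tau-\p^*).
\]
By \eqref{rate}, the coefficients of the polynomial $F-F_\tau$ are $O(|M(\tau)-M_0|+\tau^\gamma)$. Since $\mathcal P_{ad}$ is bounded, the last claim follows.
\end{proof}

\begin{rmk}
At a position that is not regular, the control problem itself can degenerate. For the conductivity $\bs^-$ of Proposition \ref{prop:sharp}, $F_\tau$ converges uniformly on $\mathcal P_{ad}$ to $J(\mathbf0)+\frac\nu2|\p|^2$. A shrinking actuator of bounded intensity then loses all influence on the observed fields.
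\end{rmk}

\subsection{Dipoles of free number and position}

The operator in \eqref{adj} does not involve $\x_0$, so one adjoint state tests all positions at once. Let $\Omega_{ctr}\subset\Omega_C$ be compact and disjoint from $\overline{\Omega_o}$, and write $\e_{\p,\x}$ for the state of the dipole $\p\delta_\x$. Let $\mathcal M$ be the space of $\R^3$-valued measures on $\Omega_{ctr}$, with the total variation norm. Let $\mathcal D\subset\mathcal M$ be the subspace of finite sums $\bu=\sum_i\p_i\delta_{\x_i}$ with $\x_i\in\Omega_{ctr}\cap\Reg$. For such $\bu$ and a weight $\nu_1>0$, put
\[
\e_\bu=\sum_i\e_{\p_i,\x_i},\qquad\mathcal F(\bu)=J(\e_\bu)+\nu_1\|\bu\|_{\mathcal M}.
\]

\begin{teo}[Optimal placement]\label{thm:free}
Let $\bmu,\bs,\beps$ be elliptic.
\begin{enumerate}
\item[(i)] A control $\bu^*\in\mathcal D$ with adjoint state $\T^*$ minimizes $\mathcal F$ over $\mathcal D$ if and only if
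\begin{equation}\label{cert}
\omega|\im\T^*|\le\nu_1\ \text{ on }\Omega_{ctr}\cap\Reg,\qquad
\omega\im\T^*=\nu_1\frac{d\bu^*}{d|\bu^*|}\quad|\bu^*|\text{-a.e.}
\end{equation}
\item[(ii)] Assume in addition that $\int_0\sup_{\x\in\Omega_{ctr}}\kappa_1(\x,r)\,dr/r<\infty$. Then $\Omega_{ctr}\subset\Reg$. For every $\rho>0$, the map $\x\mapsto\e_{\p,\x}$ is continuous from $\Omega_{ctr}$ to $\bm H(\rot;\Omega')$, where $\Omega'$ is the set of points of $\Omega$ at distance more than $\rho$ from $\Omega_{ctr}$. Thus
\[
\e_\bu=\sum_{j=1}^3\int\e_{\mathbf e_j,\x}\,du_j(\x)
\]
extends $\mathcal F$ to $\mathcal M$. The extension has a minimizer, and its minimizers are characterized by \eqref{cert}.
\end{enumerate}
\end{teo}
\begin{proof}
(i) Put $\bg=\omega\im\T^*$. By \eqref{taylor}, \eqref{gradient} and convexity, $\bu^*$ is a minimizer if and only if
\begin{equation}\label{subd}
\int\bg\cdot d(\bu-\bu^*)\le\nu_1\big(\|\bu\|_{\mathcal M}-\|\bu^*\|_{\mathcal M}\big)\qquad\text{for all controls }\bu .
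\end{equation}
The choices $\bu=\bu^*+\p\delta_\x$ give $|\bg|\le\nu_1$ on $\Omega_{ctr}\cap\Reg$. The choice $\bu=\mathbf0$ gives $\int\bg\cdot d\bu^*\ge\nu_1\|\bu^*\|_{\mathcal M}$. These two facts together are equivalent to \eqref{cert}, and they imply \eqref{subd}.

(ii) The inclusion follows from Theorem \ref{thm:reg}. In the proof of that theorem, we may now bound $\kappa_1$ by its supremum over $\Omega_{ctr}$. A single radius $R$ then satisfies \eqref{R} at all points of $\Omega_{ctr}$, and the sequences \eqref{eta} have a common summable majorant. By \eqref{prod} and \eqref{flat}, $M(r)\to M_0$ uniformly on $\Omega_{ctr}$. By \eqref{rate}, the fields $\e^\tau_{\p,\x}$ of the uniform currents on $B_\tau(\x)$ converge to $\e_{\p,\x}$ in $\bm H(\rot;\Omega')$, uniformly in $\x$. These fields are continuous in $\x$, because translations are continuous in $L^2$. Hence so is the limit.

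Choose $\rho$ so small that $\Omega_o\subset\Omega'$. The map $\bu\mapsto\e_\bu$ is weak-$*$ to weak continuous, so $\mathcal F$ is sequentially weak-$*$ lower semicontinuous. Minimizing sequences are bounded in $\mathcal M$, and a minimizer exists. By \eqref{gradient}, $\bg$ is continuous on $\Omega_{ctr}$, and $\re\ell_{\e_{\bu^*}}(\e_\bu)=-\int\bg\cdot d\bu$ for all $\bu\in\mathcal M$. The argument of (i) now applies with $\mathcal M$ in place of $\mathcal D$.
\end{proof}

\begin{rmk}
Condition \eqref{cert} certifies that a given finite configuration is globally optimal in number, positions and intensities. We do not claim that a minimizer exists in $\mathcal D$, nor that the optimal measures in (ii) are finite sums.
\end{rmk}

\end{document}
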